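\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Scht}{\mathbf{T}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\chase}{\mathrm{chase}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\homo}{\stackrel{\mathsf{hom}}{\rightarrow}}
\newcommand{\st}{{\triangleright}}
\newcommand{\cls}{\mathrm{coNEXPTIME}^{\mathrm{NP}}}

\begin{document}
\sloppy

\title{Undecidable Containment, Decidable Equivalence:
Non-Recursive Schema Mappings and Stratified LAV Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A schema mapping is contained in another if its certain answers to conjunctive
queries are always among those of the other. Containment has been proposed as a
means of testing equivalence, and hence of optimising data exchange. We separate
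the two problems on two classes of mappings with terminating chase. The first
has non-recursive target TGDs. The second consists of stratified LAV mappings,
whose functional dependencies determine only invented values, and do so
acyclically. In both classes containment is undecidable, even if the containing
mapping has only full LAV source-to-target TGDs. In both classes equivalence is
decidable, and in the first it is $\cls$-complete. The reason is that, under
weakly acyclic TGDs and arbitrary EGDs, equivalence is determined by a
computable finite set of queries. We also show that it is decidable whether the
target TGDs of a non-recursive mapping can be eliminated.
\end{abstract}

\section{Introduction}

Moving data between differently structured databases calls for specifications
that can be analysed as well as executed. In \emph{data exchange}~\cite{FKMP05},
the specification is a \emph{schema mapping}. It consists of source-to-target
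tuple-generating dependencies (TGDs) and of constraints on the target, which are
TGDs or equality-generating dependencies (EGDs). The \emph{certain answers} to a
query are those that hold in every target instance allowed by the mapping.

For example, take a source relation $\pr{order}(\pr{Customer},\pr{Item})$ and
the dependencies
\[
\begin{array}{ll}
\sigma_1: & \pr{order}(X,Y)\to\exists Z\ \pr{account}(X,Z),\pr{buys}(X,Y)\\
\sigma_2: & \pr{account}(X,Z),\pr{buys}(X,Y)\to\pr{charge}(Z,Y)\\
\sigma_3: & \pr{order}(X,Y)\to\exists Z\
            \pr{account}(X,Z),\pr{buys}(X,Y),\pr{charge}(Z,Y)\\
\sigma_4: & \pr{account}(X,Z),\pr{account}(X,Z')\to Z=Z'.
\end{array}
\]
The mappings $\{\sigma_1,\sigma_2\}$ and $\{\sigma_3,\sigma_4\}$ give the same
certain answers to all conjunctive queries: under both, each customer has an
account to which all of that customer's items are charged. The mapping
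$\{\sigma_3\}$ agrees with them on every source with one tuple, but gives fewer
answers in general.

An optimiser needs to recognise such situations. We say that $M$ is
\emph{contained} in $M'$ if, for every source instance and conjunctive query,
the certain answers under $M$ are also certain under $M'$. Mutual containment is
called \emph{equivalence}.

Equivalence was studied by Fagin et al.~\cite{FKNP08}, who proved it undecidable
under recursive full target TGDs. Pichler et al.~\cite{PSS13} proved it
undecidable under target keys. Cal\`\i\ and Torlone~\cite{CT13} approached
equivalence through containment. For LAV TGDs (those with one body atom), they
showed that containment can be tested on finitely many ``dummy'' source
instances, and is decidable when the chase of these instances under $M$ is
finite. They argued that containment is decidable in most practical cases, and
asked for wider decidable classes and for methods to simplify mappings.

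In this paper, we show that just outside their class containment becomes
undecidable, while equivalence remains decidable. We consider
\emph{non-recursive} mappings, such as $\{\sigma_1,\sigma_2\}$, and
\emph{stratified LAV} mappings, such as $\{\sigma_3,\sigma_4\}$. In the latter,
the TGDs are LAV and weakly acyclic, target TGDs repeat no body variable, and
functional dependencies determine only invented values, level by level. Our
results are as follows.
\begin{enumerate}
\item[(1)] Containment of $M$ in $M'$ is undecidable in both classes
(Theorem~\ref{th:undec}). This holds when $M'$ has no joins, no existential
variables and no target constraints, and $M$ consists of LAV source-to-target
TGDs with either one full non-recursive target TGD or two stratified keys.
Without stratification, one key suffices.
\item[(2)] Mappings with weakly acyclic TGDs and arbitrary EGDs are equivalent
as soon as they agree on a computable finite set of ``dummy'' \emph{queries}
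(Theorem~\ref{th:dummy}).
\item[(3)] Equivalence is decidable between any mapping as in (2) and a
non-recursive one, and between two stratified LAV mappings
(Theorem~\ref{th:dec}). For two non-recursive mappings it is $\cls$-complete
(Theorem~\ref{th:compl}).
\item[(4)] It is decidable whether a non-recursive mapping is equivalent to some
mapping without target constraints (Theorem~\ref{th:elim}).
\end{enumerate}
To our knowledge, these are the first classes of schema mappings shown to have
decidable equivalence and undecidable containment. The positive results build on
an extension property of the chase that Gottlob and Nash~\cite{GN08} used to
compute cores.

Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:main} proves the
results. Section~\ref{sec:concl} compares them with further related work and
lists open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Basics}

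A \emph{schema} is a finite non-empty set of predicates of positive arity. A
\emph{position} is an attribute of a predicate. An \emph{instance} is a finite
set of facts whose values are constants or labelled nulls. A
\emph{homomorphism} is a map on values that preserves facts and fixes constants.
We write $I\homo J$ if there is one from $I$ to $J$. Every instance retracts
onto a subinstance, its \emph{core}, all of whose endomorphisms are
automorphisms. Homomorphically equivalent instances have isomorphic cores.

A TGD has the form $\phi(\bar X)\to\exists\bar Z\,\psi(\bar X,\bar Z)$, and an
EGD has the form $\phi(\bar X)\to X_1=X_2$. Here $\phi$ and $\psi$ are non-empty
conjunctions of atoms without constants. The two sides are the \emph{body} and
the \emph{head}, and their common variables form the \emph{frontier}. A TGD is
\emph{LAV} if its body is one atom, and \emph{full} if $\bar Z$ is empty.
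Functional dependencies (FDs), and in particular keys, are expressed by EGDs.

The dependency graph of a set of TGDs has the positions as nodes. For each TGD
and each body position of a frontier variable $X$, it has an edge from that
position to every head position of $X$, and a \emph{special} edge to every
position of an existential variable. The set is \emph{weakly acyclic} if no
cycle has a special edge~\cite{FKMP05}.

Unless stated otherwise, a \emph{query} is a conjunctive query without
constants, whose answer variables are distinct and occur in its atoms.

\subsection{Schema mappings}

A \emph{schema mapping} $M=(\Sch,\Scht,\Sigma_{st},\Sigma_t)$ has disjoint
source and target schemas, a finite set $\Sigma_{st}$ of source-to-target (s-t)
TGDs, and a finite set $\Sigma_t$ of TGDs and EGDs over $\Scht$. Source
instances contain only constants. A \emph{solution} for a source instance $I$ is
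a target instance $J$ such that $I\cup J$ satisfies all the dependencies. It is
\emph{universal} if it has a homomorphism to every solution. The core of a
universal solution is again a universal solution~\cite{FKP05}. We call it
\emph{the core for $I$ under $M$}.

For a query $q$ over $\Scht$, $\cert(q,I,M)$ is the set of tuples of constants
that are answers to $q$ in every solution. If there is no solution, it contains
all tuples of constants of the right length. If there is a universal solution,
it consists of the null-free answers in that solution~\cite{FKMP05}.

\begin{definition}\label{def:classes}
A mapping is \emph{standard} if its target TGDs are weakly acyclic. It is
\emph{non-recursive} if it has no EGDs and the target predicates can be ordered
so that, in each target TGD, all body predicates precede all head predicates.

A standard mapping is \emph{stratified LAV} if its TGDs are LAV, no target TGD
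repeats a variable in its body, its EGDs are FDs, and the target positions can
be given ranks in $\mathbb N$ such that:
\begin{enumerate}
\item[(1)] in each TGD, all target positions of a variable have the same rank,
and this rank is $0$ for the frontier variables of s-t TGDs;
\item[(2)] in each FD, the determined position has a positive rank, higher than
those of the determining positions.
\end{enumerate}
\end{definition}

Non-recursive mappings are standard. From now on all mappings are standard, and
mappings that we compare have the same source and target schemas. We let $d$ be
the number of target positions. We let $s\ge2$ bound the number of atoms and the
number of variables in each dependency of the given mappings.

We use the Skolem chase, with equality treated as in~\cite{Ma09}. Replace each
existential variable $Z$ of a TGD $\sigma$ by a term $f_{\sigma,Z}$ applied to
the frontier of $\sigma$. The chase builds a set $U$ of facts over terms,
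initially $I$, and an equivalence relation $\approx$ on terms, initially the
identity.

A \emph{match} of a conjunction of atoms assigns to each atom a fact of $U$ with
the same predicate, so that the terms at the occurrences of any one variable are
$\approx$-related. The \emph{value} of a variable is the term at its first
occurrence. A match of the body of an EGD merges the classes of the two values
in its head. A match of the body of a TGD $\sigma$, with frontier values
$\bar t$, fires the \emph{trigger} $(\sigma,\bar t)$. This adds the instantiated
head to $U$ and \emph{creates} the terms $f_{\sigma,Z}(\bar t)$. Each
non-constant term is created by exactly one trigger.

By induction, the depth of a term at a target position is at most one more than
the largest number of special edges on a path to that position. Hence all terms
have depth at most $d$, and the process terminates. A term has at most $s^d$
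occurrences of constants and at most $s^d$ non-constant subterms.

We write $\chase_M(I)$ for the quotient of the target part of $U$ by $\approx$.
A class is named by one of its constants if it has any, and by a null otherwise.

\section{Schema Mapping Containment and Equivalence}\label{sec:main}

\subsection{Definitions and preliminary results}

\begin{definition}[\cite{FKNP08,CT13}]
We write $M\subseteq M'$ if $\cert(q,I,M)\subseteq\cert(q,I,M')$ for all source
instances $I$ and all queries $q$ over $\Scht$. We write $M\equiv M'$ if
$M\subseteq M'$ and $M'\subseteq M$.
\end{definition}

A set of triggers is \emph{closed} if, together with $(\sigma,\bar t)$, it
contains the triggers that create the non-constant terms of $\bar t$. The
following is a version of the extension property of~\cite{GN08}.

\begin{lemma}\label{lem:ext}
Let $g$ map constants to constants, and let $J$ be a solution for $g(I)$ under
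$M$. Let $\mathcal T$ be a closed, possibly empty, set of triggers of the chase
of $I$. Suppose that $h$ extends $g$ to the terms created by $\mathcal T$ and
sends the heads of these triggers into $J$. Then $h$ extends to a map on all
terms of $U$ that sends $U$ into $g(I)\cup J$ and is constant on
$\approx$-classes.
\end{lemma}

\begin{proof}
We follow the chase and maintain the two required properties for the part built
so far. By these properties, $h$ turns each match into an ordinary satisfying
assignment in $g(I)\cup J$. An EGD step preserves the properties because $J$
satisfies the EGD. For a trigger in $\mathcal T$, all terms of the head have
prescribed images, and the head goes into $J$ by hypothesis. When any other
trigger first fires, the terms that it creates have no images yet. We send them
to witnesses in $J$, which exist because the TGD is satisfied. \qed
\end{proof}

Let $g_0$ send each constant of $I$ to the name of its class. Every satisfying
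assignment of a body in the quotient of $U$ lifts to a match in $U$. Hence
$\chase_M(I)$ is a solution for $g_0(I)$. Together with Lemma~\ref{lem:ext},
this gives the first part of the following familiar statement. The second part
follows by reading the finite instance $\chase_M(I)$ as a query, with its
constants as answer variables.

\begin{lemma}[cf.~\cite{FKMP05,FKNP08,CT13}]\label{lem:basic}
(1) $I$ has a solution if and only if $\approx$ relates no two distinct
constants. In that case $\chase_M(I)$ is a universal solution.
(2) If every source instance has solutions under $M$ and $M'$, then
$M\subseteq M'$ if and only if $\chase_M(I)\homo\chase_{M'}(I)$ for all $I$.
\end{lemma}

The next lemma shows that the nulls of a core are described, up to automorphism,
by sets of facts whose size does not depend on the source.

\begin{lemma}\label{lem:orbit}
Let $B$ be the core for $I$ under $M$. For each null $u$ of $B$ there is a set
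$Q(u)\subseteq B$ of at most $s^{d+1}$ facts, in which $u$ occurs, such that the
following holds. For every set $N$ of nulls of $B$, every homomorphism from
$\bigcup_{u\in N}Q(u)$ to $B$ agrees on $N$ with an automorphism of $B$.
\end{lemma}

\begin{proof}
Regard $B$ as a subinstance of $\chase_M(I)$. Let $p$ be the quotient map
followed by a retraction onto $B$. Choose a term $t_u$ in the class $u$, so that
$p(t_u)=u$. Let $\mathcal T_u$ be the set of triggers that create $t_u$ and its
non-constant subterms. Let $Q(u)$ be the image of their heads under $p$.

Given a homomorphism $h$ as in the statement, apply Lemma~\ref{lem:ext} to
$h\circ p$, the closed set $\bigcup_{u\in N}\mathcal T_u$ and the solution $B$.
The resulting map induces a homomorphism from $\chase_M(I)$ to $B$ that sends
each $u\in N$ to $h(p(t_u))=h(u)$. Its restriction to $B$ is an automorphism,
since $B$ is a core. \qed
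\end{proof}

\subsection{Undecidability of containment}

The containing mapping in our reduction has neither joins nor recursion, and the
source is unconstrained. So no dependency of that mapping can check that a
source encodes a computation. We let the homomorphism of Lemma~\ref{lem:basic}
do the checking. The image of a long path of nulls is a run of a finite
automaton that walks on the source and searches for an error.

\paragraph{The computation.}
Let $\Gamma$ be a finite alphabet, let $\#$ and $\st$ be new symbols, and put
$\Delta=\Gamma\cup\{\#\}$. Given
$\delta:(\Delta\cup\{\st\})\times\Delta\to\Gamma$, let
$\tau(a,b)=\delta(a,b)$ if $b\ne\#$, and $\tau(a,\#)=\delta(a,\#)\,\#$. Define
an infinite word $w$ by
\[
w_0=\st,\qquad
w_1w_2w_3\cdots=\#\,\tau(w_0,w_1)\,\tau(w_1,w_2)\,\tau(w_2,w_3)\cdots .
\]
Then $w=\st\#\rho_1\#\rho_2\#\cdots$, where the \emph{row} $\rho_n$ is in
$\Gamma^n$. Indeed, $\rho_1=\delta(\st,\#)$, and $\rho_{n+1}$ results from
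applying $\delta$ to the adjacent pairs of $\#\rho_n\#$. The $\#$ before
$\rho_n$ has index $t_n=n(n+1)/2$, and we put $t_0=0$. The word
\[
u_m=\#\,\tau(w_0,w_1)\cdots\tau(w_{m-1},w_m)
\]
is a prefix of $w_1w_2\cdots$ of length at least $m+1$.

\begin{lemma}\label{lem:word}
Given $\Gamma$, $\delta$ and $H\subseteq\Gamma$, it is undecidable whether a
letter of $H$ occurs in $w$.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine started on a blank two-way tape. Let $C$ be
the set of cell contents, where the scanned cell also carries the state. Let
$\Box\in C$ be the blank, and let $\gamma:C^3\to C$ be the local update rule.
Put $\Gamma=C\cup C^2$, and let $\delta(\st,\#)$ be the initially scanned cell.
For $a,b\in C\cup\{\#\}$ put $\delta(a,b)=\langle a,b\rangle$, reading $\#$ as
$\Box$. Further, put
\begin{gather*}
\delta(\langle a,b\rangle,\langle b,c\rangle)=\gamma(a,b,c),\\
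\delta(\#,\langle b,c\rangle)=\gamma(\Box,b,c),\qquad
\delta(\langle a,b\rangle,\#)=\gamma(a,b,\Box).
\end{gather*}
The other values are arbitrary. By induction, $\rho_{2n+1}$ lists the cells
$-n,\dots,n$ at time $n$. Let $H$ consist of the cell contents that carry the
halting state. \qed
\end{proof}

\paragraph{The automaton.}
A \emph{graph} is finite, non-empty and directed. Its edges are labelled in
$\Delta$, and some vertices are marked as \emph{start} vertices. Graph
homomorphisms preserve labelled edges and marks. Let $P_n$ be the path
$0,1,\dots,n$ with labels $w_1,\dots,w_n$ and start vertex $0$.

A \emph{route} is a sequence of steps, and $\varepsilon$ is the empty route. For
$a\in\Delta$, the step $a$ follows an $a$-edge forwards, and the step $a^{-1}$
follows one backwards. The steps $\st$ and $\st^{-1}$ stay at the current vertex
and require it to be a start vertex. We write $F^\ell$ for any route of $\ell$
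forward steps along edges, and $R^\ell$ for any route of $\ell$ backward steps
along edges. A \emph{clash of length $\ell$} is a route
\[
a\,F^\ell R^\ell\,b^{-1}\qquad\text{with }a\ne b\text{ in }\Delta\cup\{\st\}.
\]
No clash can be followed in $P_n$. Its middle part leaves a vertex $i$ and
returns to it, which forces $a=w_i=b$.

The automaton $W$ has two \emph{free} states, $\iota$ and $\top$. Its other
states are \emph{placed}. It has \emph{entries} $(\pi,p)$ and
\emph{transitions} $(p,c,\pi,p')$, where $\pi$ is a route and $c\in\Delta$ is
the letter read. For a vertex $x$ of a graph $G$, let $[p,x]$ be $p$ if $p$ is
free, and the pair $(p,x)$ otherwise. These are the vertices of a graph $W(G)$.
Whenever $\pi$ leads from $x$ to $y$ in $G$, an entry $(\pi,p)$ makes $[p,y]$ a
start vertex, and a transition $(p,c,\pi,p')$ gives a $c$-edge from $[p,x]$ to
$[p',y]$.

The entries and transitions form three groups.
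\begin{enumerate}
\item[(1)] \emph{Waiting.} There is an entry $(\varepsilon,\iota)$. For all
$c\in\Delta$ and all states $p$, there are transitions
$(\iota,c,\varepsilon,\iota)$ and $(\top,c,\varepsilon,p)$.

\item[(2)] \emph{Finding a wrong label.} There are entries
$(\st\#,\pr{read}_\st)$ and $(\st c,\top)$ for $c\in\Gamma$. For
$a\in\Delta\cup\{\st\}$ and $b\in\Delta$, there are transitions
\[
(\pr{read}_a,b,\tau(a,b),\pr{read}_b),\qquad(\pr{read}_a,b,\pi,\top).
\]
Here $\pi$ ranges over the words over $\Delta$ of length at most $|\tau(a,b)|$
that are not prefixes of $\tau(a,b)$.

\item[(3)] \emph{Finding a clash.} There is an entry $(\pi,\top)$ for each clash
$\pi$ of length less than $8$. For $a\ne b$ in $\Delta\cup\{\st\}$, $0\le r<8$
and $c\in\Gamma$, there are transitions
\[
\begin{array}{l@{\qquad}l}
(\iota,\#,aF^r,\pr{up}_{a,r}), &
(\pr{up}_{a,r},c,F^8,\pr{up}_{a,r}),\\
(\pr{up}_{a,r},\#,\varepsilon,\pr{turn}_{a,r}), &
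(\pr{turn}_{a,r},c,\varepsilon,\pr{down}_{a,r}),\\
(\pr{down}_{a,r},c,R^8,\pr{down}_{a,r}), &
(\pr{down}_{a,r},\#,R^rb^{-1},\top).
\end{array}
\]
\end{enumerate}
Finally, we delete every transition that reads a letter of $H$ from a state
other than $\top$.

Group (3) uses two consecutive rows as a ruler. While reading
$\#\rho_n\#\rho_{n+1}\#$, it goes from $\iota$ to $\top$ precisely by following
a clash of length $8n+r$.

\begin{lemma}\label{lem:walk}
We have $G\homo W(G)$ for every graph $G$ if and only if no letter of $H$ occurs
in $w$. Moreover, if $w_n\in H$, there is no homomorphism from $P_n$ to
$W(P_n)$.
\end{lemma}

\begin{proof}
Call a walk in $W(G)$ a \emph{run} if it begins at a start vertex and is
labelled by a prefix of $w_1w_2\cdots$.

\textit{(Only if).} Let $w_n\in H$. A homomorphism from $P_n$ to $W(P_n)$ is a
run of length $n$. It must visit $\top$, since no other state reads $w_n$.
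Consider its first visit. It cannot be due to group (3), since no clash can be
followed in $P_n$. It cannot be due to an entry $(\st c,\top)$, since $w_1=\#$.
The only remaining possibility is a transition of group (2). But after $m$
letters a run in that group is at $(\pr{read}_{w_m},|u_m|)$, and the labels
ahead agree with $\tau(w_m,w_{m+1})$ as far as they exist. So no such transition
applies.

\textit{(If).} Suppose that $w$ avoids $H$, and fix $G$. Let $\dist(x)$ be the
length of a shortest directed walk from a start vertex to $x$, or $\infty$ if
there is none. An edge from $x$ to $y$ with $\dist(x)<\infty$ is \emph{good} if
$\dist(y)=\dist(x)+1$ and its label is $w_{\dist(y)}$. Otherwise it is
\emph{bad}.

Note that $\top$ has edges with all labels to all vertices of $W(G)$. If there
is no bad edge, we obtain a homomorphism by sending the vertices at finite
distance to $\iota$ and the others to $\top$.

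Otherwise, choose a bad edge from $x$ to $y$ with $e=\dist(x)$ minimal. Every
walk of length at most $e$ from a start vertex then consists of good edges. It
suffices to find a run $c_0,\dots,c_m$ with $c_m=\top$ and $m\le e$. Indeed,
\[
z\longmapsto c_{\min(\dist(z),m)}
\]
is then a homomorphism: start vertices go to $c_0$, edges leaving vertices at
distance less than $m$ are good, and all other vertices go to $\top$. Let $c$ be
the label of the chosen edge.

\emph{Case 1: $c\ne w_{e+1}$.} Some walk from a start vertex is labelled
$w_1\cdots w_ec$. If $e=0$, the entry $(\st c,\top)$ gives a run of length $0$.
Otherwise let $m$ be least with $|u_m|>e$, so that $1\le m\le e$. Group (2)
follows the prefix $u_{m-1}$ of the walk, using its entry and $m-1$ transitions.
The rest of the label has length at most $|\tau(w_{m-1},w_m)|$ and is not a
prefix of that word. Hence the $m$-th transition can enter $\top$.

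\emph{Case 2: $c=w_{e+1}$.} Put $i=\dist(y)$ and $j=e+1$. Since the edge is bad,
$i<j$. Both routes $w_0\cdots w_i$ and $w_0\cdots w_j$ lead to $y$. Let $\ell$
be least with $w_{i-\ell}\ne w_{j-\ell}$. It exists and is at most $i$, because
$\st$ occurs only once in $w$. Going forwards along the end of the first route
and backwards along the second, we follow a clash of length $\ell$ in $G$.

Choose $\nu\ge1$ with $t_\nu\le j<t_{\nu+1}$. The factor
$w_{t_{\nu-1}}\cdots w_j$ begins with $\#\rho_{\nu-1}\#$, or with $\st$ if
$\nu=1$. As the rows have distinct lengths, this factor occurs only once in $w$.
In particular it does not also end at index $i$. Therefore
\[
\ell\le j-t_{\nu-1}\le 2\nu .
\]
Write $\ell=8n+r$ with $0\le r<8$. If $n=0$, an entry gives a run of length $0$.
Otherwise $\nu\ge4n\ge n+3$. The run waits in $\iota$ until the $\#$ before
$\rho_n$, and then follows the clash using group (3). It reaches $\top$ after
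$m=t_{n+2}$ letters, and $m<t_\nu\le e+1$. \qed
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:undec}
It is undecidable whether $M\subseteq M'$, even if every source instance has
solutions under both mappings, $M'$ consists of full LAV s-t TGDs only, and $M$
consists of LAV s-t TGDs together with any one of the following:
\begin{enumerate}
\item[(a)] two target keys, such that $M$ is stratified LAV;
\item[(b)] one full target TGD, such that $M$ is non-recursive;
\item[(c)] one target key.
\end{enumerate}
\end{theorem}

\begin{proof}
A LAV TGD sees only one edge at a time, so we first divide the routes of $W$
into single steps. They all have at most $16$ steps. Introduce binary target
predicates $e_{a,i}$ for $a\in\Delta\cup\{\st\}$ and $1\le i\le16$.

For a graph $G$, define an instance $G^*$, all of whose values are nulls, as
follows. Replace each $a$-edge by a path labelled $e_{a,1},\dots,e_{a,16}$ with
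fresh inner vertices. Attach to each start vertex a fresh path that ends in it
and is labelled $e_{\st,1},\dots,e_{\st,16}$.

Likewise, split each transition that reads $a$ into $16$ \emph{elementary}
transitions. These read $e_{a,1},\dots,e_{a,16}$ and have routes of at most one
step, whose concatenation is the original route. The intermediate states are
new, placed, and private to the transition. Split each entry in the same way,
with $a=\st$, beginning in a further new placed state.

Let $W^*(G)$ contain the fact $e([p,x],[p',y])$ whenever $(p,e,\pi,p')$ is
elementary and $\pi$ leads from $x$ to $y$. A path labelled
$e_{a,1},\dots,e_{a,16}$ in $W^*(G)$ must traverse the pieces of a single
transition or entry. Hence
\begin{equation}\label{eq:star}
G^*\homo W^*(G)\quad\text{if and only if}\quad G\homo W(G).
\end{equation}

\emph{The source.} Let $\bar Z=(Z,Z_\iota,Z_\top)$. Let $\bar X$ and $\bar Y$
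have variables $X_p$ and $Y_p$ for each placed state $p$, including the new
ones. For a free state $p$, both $X_p$ and $Y_p$ stand for $Z_p$. The source
atoms are $\pr{edge}_a(\bar Z,\bar X,\bar Y)$, for $a\in\Delta$, and
$\pr{start}(\bar Z,\bar X)$.

A non-empty source instance $I$ describes a graph $G_I$ whose vertices are
tuples. A fact $\pr{edge}_a(\bar z,\bar x,\bar y)$ is an $a$-edge from
$(\bar z,\bar x)$ to $(\bar z,\bar y)$. A fact $\pr{start}(\bar z,\bar x)$ marks
$(\bar z,\bar x)$.

\emph{The mapping $M$ for (a).} Its s-t TGDs are the following, where all
variables that occur only in a head are existential:
\begin{align*}
\pr{edge}_a(\bar Z,\bar X,\bar Y)\to{}&
 \pr{id}(\bar Z,\bar X,K),\ \pr{val}(K,N_0),\
 \pr{id}(\bar Z,\bar Y,K'),\ \pr{val}(K',N_{16}),\\
 & e_{a,1}(N_0,N_1),\dots,e_{a,16}(N_{15},N_{16})\\
\pr{start}(\bar Z,\bar X)\to{}&
 \pr{id}(\bar Z,\bar X,K),\ \pr{val}(K,N_{16}),\\
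 & e_{\st,1}(N_0,N_1),\dots,e_{\st,16}(N_{15},N_{16}).
\end{align*}
The two keys state that in $\pr{id}$, and in $\pr{val}$, the last attribute is
determined by the others. The mapping is stratified: give rank $1$ to the
positions of $K,K'$, rank $2$ to those of the $N_i$, and rank $0$ to the rest.

The keys glue the paths together at the vertices of $G_I$. So $\chase_M(I)$
consists of $G_I^*$ and, for each vertex $v$, two facts $\pr{id}(v,k_v)$ and
$\pr{val}(k_v,n_v)$. Here $n_v$ is the null that represents $v$ in $G_I^*$, and
$k_v$ is a further null.

\emph{The mapping $M'$.} From each source atom, and for each of the tuples
$\bar V\in\{\bar X,\bar Y\}$ that occur in it, $M'$ derives
\begin{itemize}
\item $\pr{id}(\bar Z,\bar V,Z)$, and $\pr{val}(Z,V_p)$ for every state $p$;
\item $e(V_p,V_{p'})$ for every elementary transition $(p,e,\varepsilon,p')$.
\end{itemize}
From $\pr{edge}_a$ it also derives $e(X_p,Y_{p'})$ for each elementary
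$(p,e,a,p')$, and $e(Y_p,X_{p'})$ for each elementary $(p,e,a^{-1},p')$. From
$\pr{start}$ it also derives $e(X_p,X_{p'})$ for each elementary
$(p,e,\st^{\pm1},p')$. All these rules are full LAV s-t TGDs.

\emph{Correctness.} Suppose that $w$ avoids $H$. Let $G$ be a weakly connected
component of $G_I$. Its vertices share one tuple $\bar z=(z,z_\iota,z_\top)$.
Send $[p,(\bar z,\bar x)]$ to $x_p$ if $p$ is placed, and to $z_p$ if $p$ is
free. This maps $W^*(G)$ into $\chase_{M'}(I)$. By Lemma~\ref{lem:walk}
and~\eqref{eq:star}, we obtain a homomorphism from $G^*$ to $\chase_{M'}(I)$. It
extends to the facts over $\pr{id}$ and $\pr{val}$ by $k_v\mapsto z$. Distinct
components share no nulls, so $\chase_M(I)\homo\chase_{M'}(I)$. Thus
$M\subseteq M'$.

Suppose instead that $w_n\in H$. Let $I$ describe $P_n$ with a common tuple
$\bar z$ and one tuple $\bar x$ per vertex, all their entries being distinct
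constants. The facts of $\chase_{M'}(I)$ over the predicates $e_{a,i}$ form a
copy of $W^*(P_n)$. By Lemma~\ref{lem:walk} and~\eqref{eq:star}, the Boolean
query $P_n^*$ is certain under $M$ but not under $M'$. Lemma~\ref{lem:word} now
gives (a).

For (b), replace the keys by the TGD
\[
\pr{id}(\bar Z,\bar X,K),\pr{val}(K,N),
\pr{id}(\bar Z,\bar X,K'),\pr{val}(K',N')\to\pr{same}(N,N'),
\]
and let $M'$ derive $\pr{same}(V_p,V_p)$ along with each $\pr{val}(Z,V_p)$. The
new chase under $M$ maps onto the old one extended by the facts
$\pr{same}(n_v,n_v)$. So containment still holds if $w$ avoids $H$. Conversely,
$\pr{same}$ relates only equal values in $\chase_{M'}(I)$. Any homomorphism into
that instance therefore identifies all the nulls that represent one vertex, and
induces a homomorphism from $G_I^*$. So containment still fails if $w_n\in H$.

For (c), start from (a) and write $\pr{id}(K,\dots,K,N)$ for $\pr{val}(K,N)$
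throughout both mappings. In the chase under $M$, the key of an $\pr{id}$-fact
consists either of constants only or of nulls only, and the two kinds never
agree. The key on $\pr{id}$ thus performs the same merges as the two keys did,
and the proof of (a) applies. \qed
\end{proof}

The mapping $M'$ is both non-recursive and stratified LAV (with all ranks $0$).
Hence containment is undecidable within each of the two classes.

\subsection{A test for equivalence}

In place of the dummy instances of~\cite{CT13}, we use a finite set of queries.

\begin{definition}
The \emph{dummy queries} for $M$ and $M'$ are the queries over $\Scht$ with at
most $k=s^{d+3}$ atoms, taken up to renaming of variables.
\end{definition}

\begin{theorem}\label{th:dummy}
Let $M$ and $M'$ be standard mappings, and let $I$ be a source instance. If
$\cert(q,I,M)=\cert(q,I,M')$ for all dummy queries $q$, then the same holds for
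all queries $q$.
\end{theorem}

\begin{proof}
A unary query with one atom has infinitely many certain answers exactly when
there is no solution. So $I$ has a solution under both mappings or under
neither, and the second case is trivial. Let $A$ and $B$ be the cores for $I$
under $M$ and $M'$, respectively. Reading constants as answer variables, the
hypothesis shows that any set of at most $k$ facts of either core has a
homomorphism to the other.

We claim that $B$ is a solution under $M$. Let $\sigma$ be a dependency of $M$
whose body holds at a tuple $\bar b$ in $I\cup B$. Let $Q\subseteq B$ consist of
the target facts of this instantiated body, together with the sets $Q(u)$ given
by Lemma~\ref{lem:orbit} for the nulls $u$ of $\bar b$. There is a homomorphism
$h_1$ from $Q$ to $A$.

The body of $\sigma$ holds at $h_1(\bar b)$ in $I\cup A$, and so its head holds
there too. Let $Q'\subseteq A$ consist of $h_1(Q)$ and, if $\sigma$ is a TGD,
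facts that witness the head. Both $Q$ and $Q'$ have at most
$s\cdot s^{d+1}+s\le k$ facts. So there is a homomorphism $h_2$ from $Q'$ to
$B$, and the head of $\sigma$ holds in $B$ at $h_2h_1(\bar b)$.

By Lemma~\ref{lem:orbit}, $h_2h_1(\bar b)=\alpha(\bar b)$ for an automorphism
$\alpha$ of $B$. Applying $\alpha^{-1}$ shows that the head holds at $\bar b$,
whether $\sigma$ is a TGD or an EGD. This proves the claim.

Since $A$ is universal under $M$, we get $A\homo B$. By symmetry $B\homo A$, and
so all certain answers agree. \qed
\end{proof}

The proof of $A\homo B$ passes from $B$ to $A$ and back, so it needs both
inclusions between the answers to dummy queries. This is why it does not apply
to containment.

To obtain an algorithm, we express the answers in Datalog. Let $\ans(q,I,M)$ be
the set of tuples $\bar a$ of constants of $I$ such that some match of $q$ in
$U$ gives the answer variables values that are $\approx$-related to $\bar a$.
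Let $\ans({=},I,M)$ be the restriction of $\approx$ to the constants of $I$. If
$I$ has a solution, then $\ans(q,I,M)=\cert(q,I,M)$ by Lemma~\ref{lem:basic}.

\begin{lemma}\label{lem:datalog}
Let $q$ range over the dummy queries and the symbol ${=}$. Then $M\equiv M'$ if
and only if $\ans(q,\cdot,M)=\ans(q,\cdot,M')$ for all such $q$. Moreover, for
${=}$ and for any query $q$, one can compute a Datalog program over $\Sch$ that
defines $\ans(q,\cdot,M)$. If $M$ is non-recursive, one can compute a union of
conjunctive queries that defines it, possibly with repeated answer variables.
\end{lemma}

\begin{proof}
\textit{(If).} Agreement on ${=}$ implies that the same instances have
solutions. On these instances, apply Theorem~\ref{th:dummy}.

\textit{(Only if).} With $g$ ranging over maps from constants to constants, we
have
\[
\begin{array}{lcl}
\bar a\in\ans(q,I,M)&\iff&g(\bar a)\in\cert(q,g(I),M)\text{ for all }g,\\
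a\approx b&\iff&g(a)=g(b)\text{ whenever }g(I)\text{ has a solution}.
\end{array}
\]
The implications from left to right follow from Lemma~\ref{lem:ext}. For the
converses, take $g_0$ and the solution $\chase_M(I)$. The right-hand sides are
the same for equivalent mappings.

The Datalog program is obtained by the usual flattening of Skolem terms (see,
e.g.,~\cite{CHK16}). A term of depth at most $d$ is given by one of finitely
many shapes and by the constants at its leaves. Introduce one predicate for each
relation, including $\approx$, and each tuple of shapes. The chase steps, the
axioms of an equivalence relation and the definition of $\ans$ then become
finitely many Datalog rules. For non-recursive $M$, the relation $\approx$ is
the identity and can be replaced by unification of the leaves of equal shapes.
The program is then non-recursive and can be unfolded. \qed
\end{proof}

We use two known results. First, equivalence between a Datalog program and a
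union of conjunctive queries is decidable~\cite{CV97}.

For the second, view an instance as a structure whose elements are its facts and
constants, with each fact labelled by its predicate and linked to its arguments
in order. An \emph{expansion} of a Datalog program is a complete unfolding of
its goal, viewed as an instance with a distinguished tuple. It is decidable
whether a given monadic second-order (MSO) formula holds in all expansions of a
given program~\cite{Co91}. Now a Datalog query $P$ is contained in a Datalog
query $P'$ exactly when $P'$ returns the distinguished tuple on every expansion
of $P$. So this containment is decidable whenever we also have an MSO definition
of $P'$.

\begin{theorem}\label{th:dec}
It is decidable whether $M\equiv M'$ in each of the following cases:
\begin{enumerate}
\item[(a)] $M$ is standard and $M'$ is non-recursive;
\item[(b)] $M$ and $M'$ are stratified LAV.
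\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:datalog} and~\cite{CV97}. For (b), it
suffices to show that under a stratified LAV mapping $M$ every instance has a
solution, and that $\cert(q,\cdot,M)$ has a computable MSO definition.

For a fact $t\in I$, let $J_t$ be the chase of $\{t\}$ under the TGDs of $M$
alone, with nulls private to $t$. As in~\cite{CT13}, $J_t$ depends, up to
renaming, only on the predicate and the equality pattern of $t$. The union $J$
of the $J_t$ satisfies the TGDs and maps into every solution. Each value of $J$
occurs at positions of a single rank, and constants have rank $0$.

Define equivalence relations $\sim_i$ on the values of rank $i$, starting with
the identity for $i=0$. Consider an FD whose determined position has rank $i$,
and two facts of $J$ over its predicate. If their values at each determining
position are related by the appropriate $\sim_j$, where $j<i$, link their values
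at the determined position. Let $\sim_i$ be generated by all these links.

By induction on $i$, a homomorphism from $J$ to a solution identifies related
values. The quotient of $J$ satisfies the FDs by construction. It satisfies the
s-t TGDs because no constant is affected. It satisfies the target TGDs because
their bodies are single atoms without repeated variables. So the quotient is a
universal solution.

A null of $J$ is a fact of $I$ together with an index from a fixed finite set.
Hence a set of values is represented by a fixed number of sets of elements of
$I$, and the relations of $J$ are first-order definable. Transitive closure is
expressible in MSO, so each $\sim_i$ is MSO-definable by induction on $i$. The
same follows for the evaluation of $q$ in the quotient. \qed
\end{proof}

For non-recursive mappings we can determine the exact complexity. Recall that
$\cls$ consists of the problems solvable in time $2^{n^{O(1)}}$ by an
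alternating machine that makes universal choices first and existential choices
afterwards.

\begin{theorem}\label{th:compl}
Equivalence of non-recursive mappings is $\cls$-complete.
\end{theorem}

\begin{proof}
\textit{(Membership).} If $M\not\equiv M'$, Theorem~\ref{th:dummy} gives an
instance $I$, a dummy query $q$ and a tuple $\bar a$ that is certain under one
mapping only. Each chase fact has a derivation tree of height at most $|\Scht|$
and branching at most $s$, with terms of exponential size. Since $q$ has
exponential size, every certain answer to $q$ has a certificate of exponential
size, consisting of a match and derivations of its facts.

Restrict $I$ to the source facts in the certificate for $\bar a$. By
monotonicity, $\bar a$ remains non-certain under the other mapping. To verify
non-equivalence, we thus guess $I$, $q$, $\bar a$ and the certificate. We then
check universally that no string within the exponential bound is a certificate
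under the other mapping.

\textit{(Hardness).} We are given $n$ in unary, a finite set of tiles with
horizontal and vertical compatibility relations, and sets of tiles
$\Theta_0,\Theta_1,\Theta_c$. The question is whether every word
$b\in\{0,1\}^{2^n}$ admits a tiling of the $2^n\times2^n$ square whose first row
has its $j$-th tile in $\Theta_{b_j}$, for all $j$, and its first tile in
$\Theta_c$.

This problem is $\cls$-hard by the usual encoding of configurations as rows. The
input is built into the machine, a prefix of $b$ supplies the universal choices,
and the corner tile carries the head. The later rows describe the existential
phase, and a rejecting configuration has no successor row.

The source predicates are $\pr{node}$ (ternary), $\pr{leaf}_0$ and $\pr{leaf}_1$
(unary). They are copied to the target, where for brevity we keep their names.
For $b\in\{0,1\}$, an s-t TGD with body $\pr{leaf}_b(X)$ and empty frontier
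creates one null per tile. It records the compatibility relations in $h_0,v_0$,
and the sets $\Theta_0,\Theta_1,\Theta_c$ in $\theta_0,\theta_1,c_0$.

We build larger squares from smaller ones as in~\cite{DV97}. Write $S$ for
$\pr{sq}_i(Z,A,B,C,D)$, and $S'$ for the same atom with all variables primed.
For $b\in\{0,1\}$ and $0\le i<n$, the target TGDs of $M'$ are
\[
\begin{array}{rcl}
h_i(A,B),h_i(C,D),v_i(A,C),v_i(B,D)&\to&\exists Z\ S\\
S,S',h_i(B,A'),h_i(D,C')&\to&h_{i+1}(Z,Z')\\
S,S',v_i(C,A'),v_i(D,B')&\to&v_{i+1}(Z,Z')\\
S,c_i(A)&\to&c_{i+1}(Z)\\
\pr{leaf}_b(X),\theta_b(Z)&\to&\pr{row}_0(X,Z)\\
S,\pr{node}(X,Y,Y'),\pr{row}_i(Y,A),\pr{row}_i(Y',B)&\to&\pr{row}_{i+1}(X,Z)\\
\pr{leaf}_b(X)&\to&\pr{tree}_0(X)\\
\pr{node}(X,Y,Y'),\pr{tree}_i(Y),\pr{tree}_i(Y')&\to&\pr{tree}_{i+1}(X)\\
\pr{row}_n(X,Z),c_n(Z)&\to&\pr{goal}(X).
\end{array}
\]
The mapping $M$ has the additional TGD $\pr{tree}_n(X)\to\pr{goal}(X)$. As
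$\pr{goal}$ occurs in no body and holds only of constants, $M\equiv M'$ if and
only if this TGD never adds a fact.

Say that a constant $a$ \emph{spells} the bit $b$ if $\pr{leaf}_b(a)$ holds. Say
that it spells $b'b''$ if some fact $\pr{node}(a,a',a'')$ holds in which $a'$
and $a''$ spell words $b'$ and $b''$ of equal length. By induction on $i$,
$\pr{tree}_i(a)$ is derived exactly when $a$ spells a word of length $2^i$.
Likewise, the nulls $z$ with $\pr{row}_i(a,z)$ represent exactly the tilings of
side $2^i$ whose first row fits a word spelled by $a$, and $c_i(z)$ tests the
corner.

So if every word admits a tiling, the extra TGD adds nothing. If some word
admits none, the extra TGD adds a fact on the complete binary tree that spells
this word. \qed
\end{proof}

\subsection{Eliminating target constraints}

By Theorem~\ref{th:dec}, a shortest equivalent mapping within either class can
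be found by enumerating the shorter ones. We now ask whether the target
constraints can be removed altogether, in which case no bound on the size of the
result is given in advance.

The \emph{blocks} of an instance are the connected components of its facts,
where two facts are adjacent if they share a null. The relevance of block size
to this question was established in~\cite{FKNP08}.

\begin{lemma}\label{lem:blocks}
From a non-recursive mapping $M$ one can compute a number $\kappa$ with the
following property. If $M$ is equivalent to a mapping without target
constraints, then every block of every core under $M$ has at most $\kappa$
facts.
\end{lemma}

\begin{proof}
Without target constraints, each block of the chase lies in the head of one
trigger. Equivalent mappings have the same cores. So there is some unknown
$\lambda\ge1$ that bounds the number of constants in a block of a core under
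$M$. Let $B$ be the core for $I$, and let $\beta$ be a block of $B$ that
contains a null and has $m$ constants. Below, $s$ refers to $M$ alone.

We first show that $m\le s^d$. Form $I_n$ by replacing each constant of $I$ by
$n$ copies, and each fact by all its variants over these copies. Let $B_n$ be
the core for $I_n$. By Lemma~\ref{lem:ext}, any choice of one copy per constant
extends to a fact-preserving map from $B$ to $B_n$. The collapse of the copies
similarly extends to a map from $B_n$ to $B$.

The composition of these two maps is an automorphism of $B$, so the first map
sends nulls to nulls. It therefore sends $\beta$ into one block of $B_n$, which
contains a null and the chosen copies of the $m$ constants. There are $n^m$
choices for these copies, and one block serves at most $\lambda^m$ of them.
Hence $B_n$ has at least $(n/\lambda)^m$ nulls. But for fixed $I$ the chase of
$I_n$ has $O(n^{s^d})$ terms. Letting $n$ grow gives $m\le s^d$.

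Next we bound the number of nulls of $\beta$. For each such null $u$, take
$Q(u)$ from Lemma~\ref{lem:orbit}, and let $P(u)\subseteq\beta$ be the block of
$Q(u)$ in which $u$ occurs. We use the sunflower lemma~\cite{ER60}: a list of
sets of bounded size, if longer than a computable threshold, contains any
prescribed number of members with the same pairwise intersection. Apply it to
the sets of nulls of the $Q(u)$, and call that intersection $N_0$.

The sizes of $N_0$ and of the $P(u)$ are bounded computably in $M$, and so is
$m$. The same then holds for the number of isomorphism types of pairs $(P(u),u)$
over $N_0$ and the constants of $\beta$. Thus, if $\beta$ has more than a
computable number of nulls, there are nulls $u\ne u'$ such that:
\begin{itemize}
\item the nulls common to $Q(u)$ and $Q(u')$ are those of $N_0$;
\item some isomorphism from $P(u')$ to $P(u)$ sends $u'$ to $u$, and fixes the
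constants and the members of $N_0$ in its domain.
\end{itemize}
Extend this isomorphism by the identity. The result fixes every value of $Q(u)$
and of $Q(u')\setminus P(u')$. So it is a homomorphism from $Q(u)\cup Q(u')$ to
$B$ that identifies $u$ and $u'$, contradicting Lemma~\ref{lem:orbit}.

The numbers of constants and of nulls of $\beta$ are thus computably bounded,
and so is its number of facts. A block without nulls is a single fact. \qed
\end{proof}

\begin{theorem}\label{th:elim}
It is decidable whether a non-recursive mapping is equivalent to a mapping
without target constraints. If it is, such a mapping can be computed.
\end{theorem}

\begin{proof}
Given $M$, take $\kappa$ from Lemma~\ref{lem:blocks}. For each query $q$ with at
most $\kappa$ atoms, Lemma~\ref{lem:datalog} gives a union of conjunctive
queries over $\Sch$ that defines its certain answers. Let $M_\kappa$ consist of
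the s-t TGDs $\phi(\bar X,\bar Y)\to q(\bar X)$, one for each such $q$ and each
disjunct $\exists\bar Y\phi(\bar X,\bar Y)$.

Every solution under $M$ is a solution under $M_\kappa$, so
$M_\kappa\subseteq M$. Suppose that $M$ is equivalent to some mapping without
target constraints. Then each block of the core for $I$ has at most $\kappa$
facts, and so maps into $\chase_{M_\kappa}(I)$. Blocks share no nulls, so the
whole core maps into it, and $M\subseteq M_\kappa$. It therefore suffices to
test $M\equiv M_\kappa$, using Theorem~\ref{th:dec}. \qed
\end{proof}

\begin{example}
Consider $\{\sigma_1,\sigma_2\}$ from the introduction. If one customer orders
$n$ items, the core has one null, which occurs in $n$ facts over $\pr{charge}$.
Blocks are unbounded, so this mapping has no equivalent without target
constraints. It is equivalent to $\{\sigma_3,\sigma_4\}$, and
Theorem~\ref{th:dec}(a) lets us verify such a replacement of a TGD by a key
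automatically.
\end{example}

\section{Conclusions and Open Problems}\label{sec:concl}

We have shown that equivalence is decidable for non-recursive mappings and for
stratified LAV mappings, although containment is not. The containment test
of~\cite{CT13} thus has no extension that allows an arbitrary non-recursive
target TGD, or an arbitrary target key, even with a terminating chase. The keys
envisaged in~\cite{CT13} are those that do not interact with the TGDs, and
Theorem~\ref{th:undec} shows that some such restriction is necessary. The
conjecture made there about LAV mappings with infinite chase is outside the
scope of our results.

The undecidability results of~\cite{FKNP08,PSS13} already apply to equivalence,
so they do not separate the two problems. Jung et al.~\cite{JLM22} prove
conservativity undecidable for linear TGDs, where the chase is infinite and some
predicates are hidden from queries. Here the chase is finite and every target
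predicate can be queried. Undecidability results for conjunctive-query
equivalence of second-order TGDs~\cite{FPSS15,KPSS14} use source keys, whereas
our sources are unconstrained.

On the positive side, Barcel\'o et al.~\cite{BBP18} decide containment under
non-recursive TGDs for given queries. Theorem~\ref{th:dummy} allows the passage
from given queries to all queries in the case of equivalence, and
Theorem~\ref{th:undec} rules out a computable bound on query size in the case of
containment. An analogue of Theorem~\ref{th:elim} for nested s-t dependencies
appears in~\cite{KPSS14}.

We leave the following questions open.
\begin{enumerate}
\item[(1)] Is containment decidable for stratified LAV mappings that use only
the ranks $0$ and $1$? Our reduction uses three ranks.
\item[(2)] What is the complexity of equivalence for stratified LAV mappings,
and of the problem in Theorem~\ref{th:elim}?
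\item[(3)] Is it decidable whether the FDs of a stratified LAV mapping can be
eliminated?
\end{enumerate}

\end{document}
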